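\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\Ru}{\overline{\mathcal R}}
\newcommand{\Rl}{\underline{\mathcal R}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Proof of the Optimality of Myopic Sensing under a Condition on the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user senses $k$ of $N$ independent, identical two-state Markov channels in each time step, and earns one unit for each good channel found, up to $m$ units. Liu, Liu and Ahmad proved that myopic sensing is optimal over any finite horizon when the channels are positively correlated, the initial beliefs lie between the transition probabilities $p_{01}$ and $p_{11}$, and the discount factor is at most the ratio of the smallest to the largest marginal reward of a good channel. We give a short proof of this theorem. It replaces the ordered lists and sample-path comparisons of earlier proofs by one inequality on the value of information about a single channel. The same method weakens the condition on the discount factor. For initial beliefs in the same range, it also gives their finite horizon theorem for negative correlation and their infinite horizon theorem for positive correlation. Their remaining condition, for negative correlation over an infinite horizon, is shown to be insufficient under the discounted criterion.
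\end{abstract}

\begin{IEEEkeywords}
Opportunistic spectrum access, POMDP, restless bandits, myopic policy, value of information
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Consider $N$ independent Markov chains on the states $1$ (good) and $0$ (bad), with common transition probabilities $p_{ij}$. At every step a user looks at $k$ of them and is paid the number of good ones seen, capped at $m\le k$. The other chains move unobserved. In opportunistic spectrum access the chains are wireless channels, $k$ limits sensing and $m$ limits transmission. Sensing yields both a reward and information for later use. The myopic policy disregards the information and senses the $k$ channels most likely to be good. The question is when it loses nothing by doing so.

For $k=m=1$, optimality was proved for two channels in \cite{ZKL}, and for any number of channels with $p_{11}\ge p_{01}$ in \cite{ALJZK}, by coupling. Ahmad and Liu \cite{AL} extended the latter result to $m=k$ by a sample-path argument. For $m<k$ the myopic policy can be suboptimal \cite{WC}, and conditions on the discount factor $\beta$ that make it optimal were given in \cite{LWC,WCLA1,WCLA2}. Liu, Liu and Ahmad \cite{LLA} stated the four conditions in Table~\ref{tbl}. There $\delta=p_{11}-p_{01}$, and $\Rl$ and $\Ru$ are the extreme marginal rewards defined in Section~\ref{sec:prelim}.

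Our main contribution is a short proof of their principal result, \cite[Theorem 1]{LLA}, with its hypotheses and conclusion unchanged. We show that news about one channel is worth at most $\Ru$ times the probability that the news is bad. This bound at time $t+1$ makes the myopic action optimal at time $t$, which in turn gives the bound at time $t$. The proof takes only the dynamic programming principle as known. Table~\ref{tbl} also records what we obtain for the other three conditions.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|l|}
\hline
Case & Condition in \cite{LLA} & This paper\\ \hline
Finite horizon, $\delta\ge0$ & $\beta\le\Rl/\Ru$ & Theorem~\ref{thm:pos}; extended in Corollary~\ref{cor}\\ \hline
Finite horizon, $\delta<0$ & $\beta\le\Rl/(\Rl+\Ru)$ & Theorem~\ref{thm:neg}, with $\beta|\delta|$ in place of $\beta$\\ \hline
Infinite horizon, $\delta\ge0$ & $\frac{\delta}{1-\delta}<\Rl/\Ru$ & Theorem~\ref{thm:inf}\\ \hline
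Infinite horizon, $\delta<0$ & $\min\{|\delta|,\frac1{2(1-|\delta|)}\}\le\Rl/\Ru$ & False for discounted reward (Proposition~\ref{prop:false})\\ \hline
\end{tabular}
\caption{Summary of results, for initial beliefs between $p_{01}$ and $p_{11}$}
\label{tbl}
\end{table}

The closest earlier proofs are those in \cite{AL,LWC,WCLA1,LLA}. From them we keep the idea of comparing two actions that differ in one channel by averaging over the states of both channels involved. Our bound on the value of information takes the place of their bound on the cost of rotating a list of channels, which goes back to \cite[Lemma 3]{ALJZK}. Convexity of the value function is classical \cite{SS}. It was used for this problem in \cite{JKZL}, but, as reported in \cite{ALJZK}, such arguments needed further restrictions on the parameters when $N>2$.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:pos} proves the main theorem. Sections~\ref{sec:neg} and~\ref{sec:inf} treat negative correlation and the infinite horizon. Section~\ref{sec:disc} compares the proofs, and Section~\ref{sec:conc} concludes.

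\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}

Fix $1\le m\le k\le N$. The \emph{belief} $\omega_i$ is the probability that channel $i$ is good, given the past observations. The channels start independent, and so remain conditionally independent. Put
\[
\tau(x)=p_{01}+\delta x,\qquad I=\tau([0,1]).
\]
Thus $I$ is the closed interval with endpoints $p_{01}$ and $p_{11}$.

An \emph{action} is a set $S$ of $k$ channels. Let $\omega^S$ be the random vector obtained from $\omega$ by replacing each $\omega_i$, $i\in S$, by the observed state, an independent Bernoulli$(\omega_i)$ variable. The next belief vector is $\tau(\omega^S)$, with $\tau$ applied to each coordinate. It always lies in $I^N$.

A policy $\pi$ may depend on the whole history. Let $\mathcal J^\pi_T(\omega)$ be its expected reward over $T$ steps from $\omega$, with step $t$ weighted by $\beta^{t-1}$. The three problems are to maximize
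\begin{align*}
\textbf{(P1):}&\quad \mathcal J_T^\pi(\omega), && 0\le\beta\le1;\\
\textbf{(P2):}&\quad \lim_{T\to\infty}\mathcal J_T^\pi(\omega), && 0<\beta<1;\\
\textbf{(P3):}&\quad \liminf_{T\to\infty}\mathcal J_T^\pi(\omega)/T, && \beta=1.
\end{align*}
In \cite{LLA} the limit in (P3) is taken inside the expectation. Whenever that limit exists almost surely, the two definitions agree by bounded convergence.

\subsection{The expected reward and the myopic policy}

For any set $S$ of channels, let $r(\omega,S)$ be the expectation of $\min\{m,\text{number of good channels in }S\}$. Write $C+i$ for $C\cup\{i\}$. If $|C|=k-1$ and $i\notin C$, then
\begin{equation}\label{eq:r}
r(\omega,C+i)=r(\omega,C)+\omega_iD_C,\qquad
D_C=\mathbb P(\text{fewer than $m$ channels of $C$ are good}).
\end{equation}
As in \cite{LLA}, $\Rl$ and $\Ru$ are the minimum and maximum of $D_C$ as the beliefs of the channels in $C$ range over $I$. We assume $\Ru>0$, so that $\Rl/\Ru$ is defined. This can fail only in the trivial case $p_{01}=p_{11}=1$.

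An action is \emph{myopic} if it consists of $k$ channels with the largest beliefs. The myopic policy $\pi^g$ always takes such an action, breaking ties arbitrarily.

\subsection{Dynamic programming representation}

Set $V_{T+1}=0$, and for $t=T,\dots,1$ define
\begin{equation}\label{eq:dp}
U_t=V_{t+1}\circ\tau,\qquad
Q_t(\omega,S)=r(\omega,S)+\beta\,\E U_t(\omega^S),\qquad
V_t(\omega)=\max_{|S|=k}Q_t(\omega,S).
\end{equation}
Then $V_t$ is the optimal reward from time $t$ on, and a policy that always attains the maximum in \eqref{eq:dp} is optimal for (P1) \cite{SS}.

Regard $Q_t(\omega,S)$ as a function of one coordinate $z=\omega_i$. Two facts can be read from \eqref{eq:r} and \eqref{eq:dp}.
\begin{itemize}
\item[(a)] If $i\in S$, it is affine.
\item[(b)] If $i\notin S$, it is a constant plus $\beta$ times an average of functions $z\mapsto U_t(z,u)$. Here $u$ denotes the other coordinates, and neither $u$ nor the weights depend on $z$.
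\end{itemize}
By backward induction, $V_t$ and $U_t$ are therefore convex in each coordinate. They are also symmetric, because the channels are identical.

\section{Finite Horizon, $p_{11}\ge p_{01}$}\label{sec:pos}

\subsection{Optimality of myopic sensing}

\begin{theorem}[{\cite[Theorem 1]{LLA}}]\label{thm:pos}
If $p_{11}\ge p_{01}$ and $0\le\beta\le\Rl/\Ru$, then the myopic policy is optimal for \textup{(P1)}, for every $T$ and every initial belief in $I^N$.
\end{theorem}

The proof uses one definition and one lemma.

\begin{defn}
Let $\rho\ge0$. A function $f$ on an interval is \emph{$\rho$-flat} if, for all $y\le x$ in the interval and all $\lambda\in[0,1]$,
\begin{equation}\label{eq:flat}
Gf:=\lambda f(y)+(1-\lambda)f(x)-f\bigl(\lambda y+(1-\lambda)x\bigr)\le\lambda\rho.
\end{equation}
A function of several variables is $\rho$-flat if it is $\rho$-flat in each variable when the others are fixed.
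\end{defn}

The gap $Gf$ is the value of a signal that lowers a belief to $y$ with probability $\lambda$ and otherwise raises it to $x$. Flatness is preserved by averaging and by a nondecreasing affine change of variable. The following lemma holds for either sign of $\delta$.

\begin{lemma}[Exchange]\label{lem:ex}
Suppose that $U_t$ is $\rho$-flat on $[0,1]^N$. Let $\omega\in I^N$ and $|C|=k-1$, and let $i,j\notin C$ be distinct channels with beliefs $x=\omega_i\ge\omega_j=y$. Then
\begin{equation}\label{eq:ex}
(x-y)(\Rl-\beta\rho)\ \le\ Q_t(\omega,C+i)-Q_t(\omega,C+j)\ \le\ (x-y)\Ru+\beta(1-x)\rho.
\end{equation}
In particular, if $\beta\rho\le\Rl$, every myopic action attains $V_t(\omega)$.
\end{lemma}

\begin{proof}
Let $g(a,b)$ be $\E U_t(\omega^C)$ with coordinates $i,j$ set to $a,b\in[0,1]$. It is symmetric, and it is convex and $\rho$-flat in each variable. Let $\bar g$ be the function that is affine in each variable and equals $g$ on $\{0,1\}^2$. It is symmetric too. For $s\in\{0,1\}$ put
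\[
h_s(z)=\bar g(s,z)-g(s,z)=(1-z)g(s,0)+zg(s,1)-g(s,z).
\]
By convexity and flatness, $h_s$ is concave and $0\le h_s(z)\le(1-z)\rho$. Now
\[
\E U_t(\omega^{C+i})=xg(1,y)+(1-x)g(0,y)=\bar g(x,y)-xh_1(y)-(1-x)h_0(y),
\]
and the same holds for $C+j$ with $x$ and $y$ interchanged. By \eqref{eq:r}, the middle term of \eqref{eq:ex} thus equals $(x-y)D_C+\beta\Delta$, where $\Rl\le D_C\le\Ru$ and
\[
\Delta=yh_1(x)+(1-y)h_0(x)-xh_1(y)-(1-x)h_0(y).
\]
Dropping the last two terms gives $\Delta\le(1-x)\rho$, which proves the upper bound.

For the lower bound we may assume $y<x$, since otherwise $\Delta=0$. Concavity and $h_s(1)=0$ give $h_s(x)\ge\frac{1-x}{1-y}h_s(y)$. When this is substituted the $h_0$ terms cancel, leaving
\[
\Delta\ge-(x-y)\frac{h_1(y)}{1-y}\ge-(x-y)\rho.
\]

Finally, any action can be turned into a given myopic action by repeatedly replacing a channel by one with no smaller belief. If $\beta\rho\le\Rl$, no such replacement decreases $Q_t$.
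\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\rho=\Ru$, so that $\beta\rho\le\Rl$. We show by backward induction that $V_t$ is $\rho$-flat on $I^N$. This is clear for $V_{T+1}=0$. If it holds for $V_{t+1}$, then $U_t$ is $\rho$-flat, because $\tau$ is affine and nondecreasing. By Lemma~\ref{lem:ex}, myopic actions are then optimal at time $t$. So completing the induction proves the theorem.

Fix all beliefs except $z=\omega_i$, and take $y\le x$ in $I$ and $\lambda\in[0,1]$. Choose an action $S$ that is myopic at the upper point $z=x$. Write $V(z)$ for $V_t(\omega)$ and $Q(z)$ for $Q_t(\omega,S)$. Since $V\ge Q$, with equality at $x$,
\begin{equation}\label{eq:split}
GV\le GQ+\lambda\bigl(V(y)-Q(y)\bigr).
\end{equation}

\textbf{Case 1.} $i\notin S$. Then $S$ is still myopic at $y$, so $V(y)=Q(y)$. By (b), $GQ\le\beta\lambda\rho$.

\textbf{Case 2.} $i\in S$. By (a), $GQ=0$. If $S$ is still myopic at $y$, then $V(y)=Q(y)$. Otherwise a channel $j$ with the largest belief outside $S$ has $\omega_j>y$, and replacing $i$ by $j$ gives a myopic action at $y$. The upper bound in \eqref{eq:ex} then yields
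\begin{equation}\label{eq:loss}
V(y)-Q(y)\le(\omega_j-y)\Ru+\beta(1-\omega_j)\rho\le\rho,
\end{equation}
where the last step uses $\rho=\Ru$, $y\ge0$ and $\beta\le1$.

In both cases \eqref{eq:split} gives $GV\le\lambda\rho$.
\end{proof}

\subsection{A special case and an extension}

When $m=k$ we have $D_C=1$ for all beliefs, so the proof runs with $[0,1]$ in place of $I$. This recovers the theorems of \cite{ALJZK,AL} for $p_{11}\ge p_{01}$, every $\beta\le1$ and every initial belief. For general $m$, a smaller choice of $\rho$ gives a weaker condition on $\beta$.

\begin{corollary}\label{cor}
If $p_{11}>p_{01}$, the conclusion of Theorem~\ref{thm:pos} holds for every $\beta\in[0,1]$ such that
\[
\frac{\beta\delta}{1-\beta(1-p_{11})}\le\Rl/\Ru.
\]
\end{corollary}

\begin{proof}
Repeat the proof with $\rho=\delta\Ru/(1-\beta(1-p_{11}))$. The hypothesis says that $\beta\rho\le\Rl$, so only the last step of \eqref{eq:loss} needs checking. Since $\beta\rho\le\Ru$, the middle expression there is largest at $\omega_j=p_{11}$ and $y=p_{01}$. Its value at that point is $\delta\Ru+\beta(1-p_{11})\rho=\rho$.
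\end{proof}

The left side of this condition is at most $\beta\delta/p_{11}\le\beta(1-p_{01})$. The last quantity is the one that appears in \cite[Theorem 1]{WCLA1} when sensing is perfect.

\section{Finite Horizon, $p_{11}<p_{01}$}\label{sec:neg}

Here $\tau$ is decreasing, and flatness need not pass from $V_{t+1}$ to $U_t$. Lemma~\ref{lem:ex} can still be applied through a bound on slopes. The result holds for either sign of $\delta$, and it contains \cite[Theorem 2]{LLA} because $|\delta|\le1$.

\begin{theorem}\label{thm:neg}
If $\beta\in[0,1]$ and $\beta|\delta|\le\Rl/(\Rl+\Ru)$, then the myopic policy is optimal for \textup{(P1)}, for every $T$ and every initial belief in $I^N$.
\end{theorem}

By a \emph{slope} we mean a difference quotient in one coordinate, with the others fixed. Slope bounds like the next one appear in \cite[Lemmas 7 and 9]{LLA} and in \cite{WCLA2}. The latter obtains a condition of the same form for positively correlated channels.

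\begin{lemma}[Slopes]\label{lem:slope}
Suppose that $\beta|\delta|<1$, and let $K=\Ru/(1-\beta|\delta|)$. For each $t$, the slopes of $V_t$ on $I^N$ lie in an interval $A_t$ that contains $0$ and has length at most $K$.
\end{lemma}

\begin{proof}
Put $A_{T+1}=\{0\}$ and $A_t=[0,\Ru]+\beta\delta A_{t+1}$. These intervals contain $0$, and their lengths are at most $K$ because $\Ru+\beta|\delta|K=K$. Suppose that the slopes of $V_{t+1}$ lie in $A_{t+1}$. Then those of $U_t$ lie in $\delta A_{t+1}$. A slope of $\E U_t(\omega^S)$ in coordinate $i$ is an average of slopes of $U_t$, taken between $0$ and $1$ if $i\in S$. The slopes of $r(\cdot,S)$ lie in $[0,\Ru]$. Hence those of each $Q_t(\cdot,S)$ lie in $A_t$. The same holds for $V_t$, since an increment of a maximum lies between the smallest and the largest increments of the functions maximized.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
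We have $\beta|\delta|\le1/2$. By Lemma~\ref{lem:slope}, the slopes of $U_t$ lie in an interval of length $\rho=|\delta|K$. A nonzero gap in \eqref{eq:flat} equals $\lambda(1-\lambda)(x-y)$ times the difference of the slopes on the two sides of $\lambda y+(1-\lambda)x$. So $U_t$ is $\rho$-flat. The hypothesis is equivalent to $\beta\rho\le\Rl$, and Lemma~\ref{lem:ex} applies at every $t$.
\end{proof}

\section{Infinite Horizon}\label{sec:inf}

\subsection{Optimality of myopic sensing}

None of the conditions above involves $T$, so we can pass to the limit.

\begin{theorem}\label{thm:inf}
Suppose that the hypotheses of Theorem~\ref{thm:pos}, Corollary~\ref{cor} or Theorem~\ref{thm:neg} hold.
\begin{itemize}
\item[(i)] If $0<\beta<1$, the myopic policy is optimal for \textup{(P2)} from every belief in $I^N$.
\item[(ii)] If $\beta=1$, it is optimal for \textup{(P3)} from every belief in $[0,1]^N$.
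\end{itemize}
In particular, if $|\delta|<1$ and $|\delta|/(1-|\delta|)\le\Rl/\Ru$, both conclusions hold, the first for every $0<\beta<1$.
\end{theorem}

\begin{proof}
For every policy $\pi$ and every $\omega\in I^N$ we have $\mathcal J_T^\pi(\omega)\le\mathcal J_T^{\pi^g}(\omega)$. Letting $T\to\infty$ proves (i). It also proves (ii) when $|\delta|=1$, since then $I=[0,1]$.

Let $\beta=1$, $|\delta|<1$ and $\omega\in[0,1]^N$. The first step earns between $0$ and $m$ and leads to a belief in $I^N$, from which $\pi^g$ is optimal. By Lemma~\ref{lem:slope}, $V_2$ varies by at most $NK$ on $I^N$. Hence $\mathcal J_T^\pi(\omega)\le\mathcal J_T^{\pi^g}(\omega)+m+NK$, and dividing by $T$ gives (ii).

The last condition in the theorem is $|\delta|\le\Rl/(\Rl+\Ru)$, which gives the hypothesis of Theorem~\ref{thm:neg} for all $\beta\le1$.
\end{proof}

\subsection{Two counterexamples}

For $\delta\ge0$, the last sentence of Theorem~\ref{thm:inf} gives \cite[Theorem 3]{LLA}. The statement in \cite{LLA} does not repeat the assumption $\omega\in I^N$, although its proof uses it when bounding marginal rewards by $\Rl$ and $\Ru$. For (P2) the assumption cannot be dropped.

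\begin{proposition}\label{prop:range}
Let $N=4$, $(k,m)=(2,1)$, $p_{01}=0.4$ and $p_{11}=0.5$, so that $\delta/(1-\delta)=1/9<5/6=\Rl/\Ru$. From $\omega=(1,1,0.5,0.5)$, the myopic policy is not optimal for \textup{(P2)}, for any $0<\beta<1$.
\end{proposition}

For $\delta<0$, \cite[Theorem 4]{LLA} asserts optimality for (P2) and (P3) under the last condition of Table~\ref{tbl}. It rests on a lemma whose proof is omitted there. When $m=k$ the condition always holds, since $\Rl=\Ru=1$. The assertion about (P2) is false, even for initial beliefs in $I^N$. The following example is an infinite horizon counterpart of the four-channel counterexample in \cite{ALJZK}.

\begin{proposition}\label{prop:false}
Let $N=4$, $k=m=1$, $\beta=0.9$, $p_{11}=\varepsilon$ and $p_{01}=1-\varepsilon$. For all sufficiently small $\varepsilon>0$, the myopic policy is not optimal for \textup{(P2)} from $\omega=(1-\varepsilon,0.9,0.9,0.9)\in I^4$.
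\end{proposition}

Both propositions are proved in the appendix. Theorem~\ref{thm:inf} supplies a valid, more restrictive condition for $\delta<0$. We do not decide whether the assertion of \cite[Theorem 4]{LLA} about (P3) holds on its own.

\section{Discussion}\label{sec:disc}

The proofs in \cite{AL,LWC,WCLA1,LLA} study an auxiliary function, the reward of a policy that works through an arbitrarily ordered list of channels. In \cite{LLA}, following \cite{AL}, two inequalities for this function are proved by simultaneous induction. One concerns rotating the list. It requires four sample-path cases, three of which need further rearrangements of the list. The other concerns swapping neighbors and requires three positional cases. Sorting the list then gives the theorem.

Section~\ref{sec:pos} works with the optimal value function instead. That function is symmetric, so there is no order to keep track of. The induction carries the single inequality \eqref{eq:flat}, and both bounds in Lemma~\ref{lem:ex} come from one identity. The induction closes because the action in \eqref{eq:split} is chosen at the upper belief, which makes one of the two terms on the right vanish. Positive correlation is used only to pass flatness through $\tau$. The same lemma therefore serves for negative correlation, and the infinite horizon needs no one-step deviation principle.

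\section{Conclusion}\label{sec:conc}

For positively correlated channels with initial beliefs between $p_{01}$ and $p_{11}$, the optimality of myopic sensing under $\beta\le\Rl/\Ru$ follows from an exchange lemma and a two-case induction on the value of information. The method also gives a weaker condition on $\beta$, a condition valid for either sign of the correlation, and their infinite horizon versions.

\appendix

\subsection{Proof of Proposition~\ref{prop:range}}

By symmetry, the expected reward of $\pi^g$ does not depend on how ties are broken. It senses $\{1,2\}$ at $t=1$ and at $t=2$. If at $t=2$ channel 1 is good and channel 2 is bad, the next belief vector is $(0.5,0.4,0.445,0.445)$, and we let it sense $\{1,3\}$.

Let $\pi$ sense $\{1,3\}$ at $t=1$, ignore the outcome, and act as $\pi^g$ would from then on. This is possible because the first observation of $\pi^g$ is certain. Both policies earn $1$ at $t=1$, so their rewards are equal.

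With positive probability, $\pi$ finds channel 3 bad at $t=1$ and yet senses $\{1,3\}$ at $t=3$, when its beliefs for channels 3 and 4 are $0.44$ and $0.445$. As in the proof of Theorem~\ref{thm:neg}, $U_3$ is $\rho$-flat with $\rho=\delta K\le1/15$. By \eqref{eq:ex}, this action falls short of $V_3$ by at least $0.005\,(1/2-1/15)$. Hence $V_1(\omega)-\mathcal J_T^{\pi^g}(\omega)$ is bounded below by a positive constant independent of $T\ge3$. The reward after time $T$ is at most $m\beta^T/(1-\beta)$. For large $T$, an optimal $T$-step policy, continued arbitrarily, therefore beats $\pi^g$ in (P2). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:false}}

We use the list rule of \cite{ZKL,ALJZK}. Sense the first channel of a list and reverse the order of the other three. Put the sensed channel first if it was bad and last if it was good. Since $\tau$ is decreasing, the new list is in descending order of belief whenever the three unsensed channels were. So for $0\le\varepsilon\le0.1$, the rule started from $(1,2,3,4)$ is a myopic policy $\pi^g$. Started from $(2,1,3,4)$, it is a policy $\pi$ that is myopic from $t=2$ on.

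Neither rule involves $\varepsilon$. Their discounted rewards are thus uniform limits of polynomials in $\varepsilon$, and so are continuous. It suffices to show that $\pi$ is strictly better at $\varepsilon=0$.

Put $a=0.9$. At $\varepsilon=0$ every channel alternates between the two states, and channel 1 is known to be good at odd times. A myopic action at an odd time therefore succeeds and reveals nothing new. At even times the good channels are those that were bad at $t=1$. At those times myopic sensing tries the unexamined channels among $2,3,4$, one at a time, and it never fails again once it has found such a channel. Policy $\pi$ examines one of the three already at $t=1$. The probabilities of earning nothing are as follows.
\[
\begin{array}{c|ccccc}
 & t=1 & t=2 & t=4 & t=6,8,\dots & t=3,5,\dots\\ \hline
\pi^g & 0 & a & a^2 & a^3 & 0\\
\pi & 1-a & a^2 & a^3 & a^3 & 0
\end{array}
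\]
The reward of $\pi$ exceeds that of $\pi^g$ by $(1-a)(\beta a+\beta^3a^2-1)=0.040049>0$. \hfill$\square$

\end{document}
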